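# Spontaneous plateaus in optimal cooling schedules

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Among all non-increasing sequences of $N$ temperatures, choose one which maximizes the probability that the Metropolis algorithm ends in the ground state. Does it lower the temperature at every step? We study this question far from the horizon, for finite landscapes with distinct energies and distinct depths, and for an initial law of full support. We attach an explicit coefficient to each non-global well. If all the coefficients are positive, the temperature stays constant only for a bounded number of steps at a time. If the first non-positive one, by decreasing depth, is negative and belongs to a well of depth $H_j$, every optimal schedule is a staircase. Near time $n$ its temperature is exactly constant on plateaus of length asymptotic to $Cn^{H_j/d}$, where $d$ is Hajek's critical depth, and we compute $C$. Both cases occur on a path with five states. The proof leads to a one-dimensional crystallization problem, which we solve.

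*Key words:* Simulated annealing, optimal cooling schedules, metastability, crystallization.

RÉSUMÉ. — Nous étudions, loin de l'horizon, les suites décroissantes de températures exactement optimales, pour un paysage fini d'énergies et de profondeurs distinctes et une loi initiale chargeant tous les états. Hors d'un cas limite, des coefficients explicites décident si les paliers de température restent de longueur bornée ou s'ils forment un escalier localement périodique, dont nous calculons le pas.

*Classification A.M.S.:* 60J10, 90C59.

## CONTENTS

Introduction. 1. The fine structure of optimal schedules. 2. Estimates for arbitrary schedules. 3. First order asymptotics far from the horizon. 4. A variational problem on the line. 5. Descent through the time scales. Conclusion.

## INTRODUCTION

Annealing is often run in stages at constant temperature [13], on the grounds that the system needs time to reach equilibrium. Catoni [2] showed that equilibrium is the wrong aim when the horizon is fixed. He identified the smooth curve $1/T_n=d^{-1}\ln n+B$, where $d$ is the critical depth of Hajek [10], as the initial shape of the best schedules. We ask what an exact optimizer does inside the $o(1)$ neighbourhood of this curve. Does it follow the curve step by step, or does it build plateaus although nothing forces it to?

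Both happen, and the choice is made by the secondary wells, which leave no trace in $d$ or $B$. Take a path of five states with energies $0,3,2,z,1$ and look far from the horizon. If $3<z<4$, the optimal temperature decreases at every step. If $z=5$, it stays constant for about $11.7\,n^{1/4}$ steps, falls in one step, and starts again. Theorem 1.4 gives the criterion and the length of the plateaus for all landscapes with distinct energies and depths, apart from a borderline case.

The optimal convergence exponent was found in [3] and [18], and Cot and Catoni [5] attain it with schedules that are piecewise constant by design. Such estimates do not separate a staircase from a smooth curve. Hoffmann and Salamon [12] studied the optimal schedule of a model with one barrier. Hajek and Sasaki [11], and numerically Strenski and Kirkpatrick [17], found that monotone cooling need not be best. The mechanism behind our plateaus is that of the temperature ratchets of [15]: fast oscillations of temperature can push the system in a preferred direction. A monotone schedule can oscillate around its trend only by forming steps. To our knowledge these steps have not been described before.

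## 1. THE FINE STRUCTURE OF OPTIMAL SCHEDULES

This section sets up the optimization problem of [2] and states the results.

### 1.1. The optimization problem

Let $E$ be a finite set, $q$ a symmetric irreducible Markov matrix on $E$, and $U$ a function with $\min U=0$. The edges are the pairs of distinct states with $q(x,y)>0$. For an inverse temperature $\beta\in[0,\infty]$, the Markov matrix $P_\beta$ is given by
$$P_\beta(x,y)=q(x,y)\,e^{-\beta(U(y)-U(x))^+},\qquad x\ne y. \tag{1}$$
The depth of a local minimum $m$ is the least value of $\max U-U(m)$ along a path from $m$ to a state of lower energy.

DEFINITION 1.1. — *The landscape is* generic *if $U$ is injective and its local minima $m_0=f,m_1,\dots,m_r$, $r\ge1$, have depths $\infty=H_0>H_1>\dots>H_r$. It is* alternating *if in addition every edge contains a local minimum.*

Alternating landscapes are networks of minima joined by saddles. All landscapes below are generic. We put
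$$H=H_1=d,\qquad H_{r+1}=0,\qquad U_1=U(m_1),\qquad \alpha=U_1/H .$$

Fix $\beta_{\min}\in[0,\infty)$ and an initial law $p_0$ with $p_*=\min p_0>0$. A *schedule* is a sequence $\beta_{\min}\le\beta_1\le\dots\le\beta_N\le\infty$. The chain $X$ uses $P_{\beta_n}$ at step $n$, and $p_n$ is the law of $X_n$. A schedule is *optimal* if it minimizes $F=\mathrm P(X_N\ne f)$. The minimum $F_N$ is attained by compactness.

Put $\mu_n=\beta_{n+1}-\beta_n$, and call $n$ a *drop* if $\mu_n>0$. If $n^-<n^+$ are consecutive drops, $(n^-,n^+]$ is a *plateau*.

DEFINITION 1.2. — *A* regime *(far from the horizon) is a sequence of horizons $N$, optimal schedules and times $n$ such that $n\to\infty$ and $n^\alpha F_N\to0$.*

By [3], [5], $F_N\le N^{-1/D+o(1)}$ with $D=\max_{k\ge1}H_k/U(m_k)$. So any $n\to\infty$ with $n\le N^{1/(\alpha D)-\varepsilon}$ gives a regime. When $m_1$ attains $D$, this range is $n\le N^{1-\varepsilon}$.

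If $n$ gives a regime, so does any $l\to\infty$ with $l=O(n)$. An estimate valid in every regime is therefore uniform over $n/2\le l\le 2n$. We use this without further comment.

### 1.2. The stiffness coefficients

Let $h_k(x,y)$ be the limit, as $\beta\to\infty$, of the probability that the chain $P_\beta$ started at $x$ first meets $\{m_0,\dots,m_k\}$ at $y$. For $1\le k\le r$ put
$$\phi_k=h_k(\cdot,m_k),\qquad \nu_k=\delta_{m_k}-h_{k-1}(m_k,\cdot). \tag{2}$$
Give the edge $\{x,y\}$ the height $U_{xy}=\max(U(x),U(y))$ and the conductance $q(x,y)e^{-\beta U_{xy}}$. Let $\iota(x,y)$ be the limit of the unit electrical current from $f$ to $m_1$. These limits exist, since the quantities are bounded ratios of finite sums of exponentials.

DEFINITION 1.3. — *For $2\le k\le r$ let*
$$\xi_k=\nu_k\big(U(1+\alpha\phi_1)\big),\qquad \zeta_k=\sum_{\{x,y\}}\iota(x,y)\,U_{xy}\,\big(\phi_k(y)-\phi_k(x)\big). \tag{3}$$
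*The* stiffness coefficients *are*
$$\kappa_1=U_1(H+U_1),\qquad \kappa_k=\kappa_{k-1}+2\xi_k\zeta_k. \tag{4}$$

The small eigenvalues of $I-P_\beta$ satisfy $\lambda_k\sim\gamma_ke^{-\beta H_k}$ with $\gamma_k>0$ (lemma 2.1). The critical schedule of [2], and the relaxation times along it, are
$$\hat\beta_n=\frac1H\ln\frac{\gamma_1n}{1+\alpha},\qquad \tau_k=\tau_k(n)=\frac1{\gamma_k}\Big(\frac{\gamma_1n}{1+\alpha}\Big)^{H_k/H}. \tag{5}$$
Roughly speaking, $\kappa_k$ measures the convexity of $F$ under a perturbation whose duration lies between $\tau_{k+1}$ and $\tau_k$; compare (36).

### 1.3. The results

THEOREM 1.4. — *Consider a generic landscape, an initial law of full support, and any regime.*

*(a) If $\kappa_1,\dots,\kappa_r>0$, the plateau containing $n$ has bounded length and $\mu_n=O(1/n)$.*

*(b) Suppose that $\kappa_1,\dots,\kappa_{j-1}>0>\kappa_j$. Put $\theta=1-\kappa_j/\kappa_{j-1}$, and let $\ell=\ell(\theta)$ be the unique positive root of*
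$$\ell\,(\cosh\ell-1)=3\theta\,(\sinh\ell-\ell). \tag{6}$$
*There are real numbers $t_n$ and $\varepsilon_n\to0$ such that, for each fixed $T$, the following holds eventually in the interval $[n-T\tau_j,n+T\tau_j]$.*

- *Every drop lies within $\varepsilon_n\tau_j$ of the lattice $t_n+\ell\tau_j\mathbb Z$.*
- *The increments $\mu_l$ within that distance of any one lattice point add up to $(1+o(1))\,\ell\tau_j/(Hn)$.*

In case (b) the temperature is thus exactly constant on plateaus of length $(1+o(1))\ell\tau_j$, separated by transitions of duration $o(\tau_j)$. On alternating landscapes we can go down to single steps.

THEOREM 1.5. — *Assume in addition that the landscape is alternating.*

*(a) If $\kappa_1,\dots,\kappa_r>0$, then $\mu_n\sim1/(Hn)$. In particular $n$ is eventually a drop.*

*(b) If $\kappa_1,\dots,\kappa_{j-1}>0$ and $\kappa_j,\dots,\kappa_r<0$, the plateau containing $n$ has length asymptotic to $\ell\tau_j$. The number of distinct values among $\beta_1,\dots,\beta_n$ is asymptotic to $\dfrac{H}{H-H_j}\,\dfrac{n}{\ell\tau_j}$.*

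*Example.* — Take a path of five states, with $q=1/2$ on each edge and distinct energies $0,s,w,z,u$. Assume $0<w<s<z$ and $0<u<z-s+w$. The landscape is alternating, with $H=z-u$, $H_2=s-w$ and $\gamma_1=\gamma_2=1/4$. Here $\xi_2=w$ and $\zeta_2=s-z$, so
$$\kappa_1=uz,\qquad \kappa_2=uz-2w(z-s).$$
Taking $u$ small gives staircases with any exponent $H_2/H\in(0,1)$.

For the energies $0,3,2,z,1$ we get $\kappa_2=12-3z$, so the transition is at $z=4$. For $z=5$ we have $\theta=8/5$ and $\ell\approx4.38$, and the plateaus have length asymptotic to $4\ell\,(n/5)^{1/4}$.

## 2. ESTIMATES FOR ARBITRARY SCHEDULES

We express the gradient of $F$ in spectral coordinates and estimate the conditional probability of failure. Optimality is not used in this section.

### 2.1. Spectral coordinates

Let $L_\beta=I-P_\beta$, let $\pi_\beta$ be the Gibbs law, and put
$$\mathcal E_\beta(\varphi,\psi)=\sum_xe^{-\beta U(x)}\varphi(x)L_\beta\psi(x)=\sum_{\{x,y\}}q(x,y)e^{-\beta U_{xy}}(\varphi(y)-\varphi(x))(\psi(y)-\psi(x)). \tag{7}$$
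Primes denote derivatives in $\beta$, and $U$ also denotes multiplication by $U$.

We use two known facts. The first is metastability ([9, ch. 6], [4]): for $0\le k\le r$,
$$P_\beta^{\lfloor e^{\beta h}\rfloor}\longrightarrow h_k\qquad\text{if }H_{k+1}<h<H_k. \tag{8}$$
Indeed, by that time the chain has met $\{m_0,\dots,m_k\}$ with probability tending to one, and it has not had time to leave the well that it met.

The second is the o-minimality of the real exponential field [19], with the monotonicity theorem [7]. If a bounded function of $\beta$ is definable from the field operations and $\exp$, then it is eventually $C^1$ and monotone, and its derivative tends to $0$. The eigenvalues and the entries of the matrices constructed in this subsection are definable.

The next lemma is standard; see [1] for results of this kind.

LEMMA 2.1. — *For large $\beta\le\infty$ there is an invertible matrix $S_\beta$, with first column $1$, such that*
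$$S_\beta^{-1}P_\beta S_\beta=D_\beta=\operatorname{diag}(1,1-\lambda_1,\dots,1-\lambda_r,Q_\beta). \tag{9}$$
*Here $\lambda_k=\gamma_ke^{-\beta H_k}(1+O(e^{-c\beta}))$ with $c>0$, $\lambda_k'/\lambda_k\to-H_k$, and $Q_\infty$ has spectral radius less than $1$. Both $S_\beta'$ and the variation of $S$ on $[\beta,\infty]$ tend to $0$.*

*The columns of $S_\infty$ are $1,\phi_1,\dots,\phi_r$ and the indicators of the states which are not local minima. The first rows of $S_\infty^{-1}$ are $\delta_f,\nu_1,\dots,\nu_r$.*

*Proof.* — The matrix $P_\infty$ is triangular. It has $r+1$ eigenvalues equal to $1$ and the others in $[0,1)$. In (8), $h_k$ is a projection of rank $k+1$. By continuity of Riesz projections, $\lambda_k=e^{-\beta(H_k+o(1))}$ is simple, and its spectral projection $\Pi_k$ tends to $h_k-h_{k-1}=\phi_k\nu_k$.

Take as columns $1$, the $\Pi_k\phi_k$, and the images of the stated indicators under $I-\Pi_0-\dots-\Pi_r$.

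Let $\sigma_k$ be the coefficient of $z^k$ in $\det(z+L_\beta)$. It is a finite sum of exponentials, and the separation of the eigenvalues gives $\lambda_k=(1+O(e^{-c\beta}))\sigma_k/\sigma_{k+1}$. The remaining assertions follow from o-minimality. *End of the proof of lemma 2.1.*

We put $\lambda_0=0$ and give the last block the index $r+1$. We choose a norm on it with $\|Q_\beta\|\le1-\lambda_{r+1}$, where $\lambda_{r+1}\in(0,1)$ is a constant, and put $\tau_{r+1}=1/\lambda_{r+1}$. Column vectors carry the maximum of the norms of their blocks, and row vectors carry the dual norm.

Define an operator $V_\beta$ by $V_\beta\varphi(f)=0$ and $\mathcal E_\beta(V_\beta\varphi,\psi)=-\mathcal E_\beta'(\varphi,\psi)$ for all $\psi$. Choosing $\psi$ with $\mathcal E_\beta(\cdot,\psi)=\delta_z-\delta_f$ gives
$$V_\beta\varphi(z)=\sum_{\{x,y\}}\iota^z_\beta(x,y)\,U_{xy}\,(\varphi(y)-\varphi(x)), \tag{10}$$
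where $\iota_\beta^z$ is the unit current from $f$ to $z$. Since $|\iota^z_\beta|\le1$, $V_\beta$ is bounded and converges. Differentiating (7) gives $L'=UL-LV$.

Let $\hat U$ and $\hat V$ be the limits of $S^{-1}US$ and $S^{-1}VS$. Put $M_\beta=S^{-1}(V-U)S$, so that $M_\beta\to\hat M=\hat V-\hat U$ and $M'_\beta\to0$. Let $\mathbf e_k$ denote the coordinate vectors. Put
$$\bar a=\mathbf e_0+\alpha\mathbf e_1,\qquad \xi=\hat U\bar a,\qquad \zeta=\mathbf e_1\hat V.$$
The components $2,\dots,r$ of $\xi$ and $\zeta$ are those of (3).

LEMMA 2.2. — *We have $\xi_0=\zeta_0=0$, $\xi_1=U_1(1+\alpha)$, $\zeta_1=H+U_1$, and*
$$\mathbf e_1\hat M=(-U_1,H,\zeta_2,\dots,\zeta_{r+1}),\qquad \hat M\bar a=(0,0,-\xi_2,\dots,-\xi_{r+1}). \tag{11}$$
*In an alternating landscape $\zeta_{r+1}=0$.*

*Proof.* — Let $\phi$ be the column of $S_\beta$ with index $1$. Differentiating $L\phi=\lambda_1\phi$ gives
$$L(V\phi-\phi')=\lambda_1\big(U\phi-\phi'-(\lambda_1'/\lambda_1)\phi\big).$$
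So the coordinates of $V\phi$ with index at least $2$ tend to $0$, and the one with index $1$ tends to $U_1+H$. Hence $V_\infty\phi_1=(H+U_1)\phi_1$. The formulas follow from this, $V1=0$, and $\nu_1(U\varphi)=U_1\varphi(m_1)$.

In an alternating landscape, all the edges at a state $x$ which is not a local minimum have height $U(x)$. Then $V_\beta1_x(m_1)=0$ by (10) and Kirchhoff's law. *End of the proof of lemma 2.2.*

### 2.2. The gradient

Let $u_n(x)=\mathrm P(X_N\ne f\mid X_n=x)$. When $\beta_n$ is large and finite, define a column vector and a row vector by
$$a_n=S_{\beta_n}^{-1}\big(e^{\beta_nU}p_{n-1}\big),\qquad b_n=\mathcal E_{\beta_n}(u_n,\cdot)\,S_{\beta_n}. \tag{12}$$
Their components are written $a_n^k$ and $b_n^k$. Note that $a_n^0=\pi_{\beta_n}(f)$ and $b_n^0=0$.

LEMMA 2.3. — *We have*
$$g_n:=\partial F/\partial\beta_n=b_nM_{\beta_n}a_n. \tag{13}$$
*As $\beta_n\to\infty$ and $\mu_n\to0$,*
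$$a_{n+1}=\big(I+\mu_n\hat U+o(\mu_n)\big)D_{\beta_n}a_n,\qquad b_n=b_{n+1}D_{\beta_{n+1}}\big(I+\mu_n\hat V+o(\mu_n)\big). \tag{14}$$

*Proof.* — With $\rho=e^{\beta_nU}p_{n-1}$ we have $g_n=-p_{n-1}L'u_n=\mathcal E(u_n,(V-U)\rho)$. This is (13).

The vectors $a(\beta)=S_\beta^{-1}(e^{\beta U}p_n)$ and $b(\beta)=\mathcal E_\beta(u_n,\cdot)S_\beta$ solve $a'=\mathsf A_\beta a$ and $b'=-b\,\mathsf B_\beta$, where
$$\mathsf A=S^{-1}(US-S')\to\hat U,\qquad \mathsf B=S^{-1}(VS-S')\to\hat V.$$
By reversibility, $a(\beta_n)=D_{\beta_n}a_n$ and $b(\beta_{n+1})=b_{n+1}D_{\beta_{n+1}}$. The factors in parentheses in (14) are the propagators of these two equations. *End of the proof of lemma 2.3.*

### 2.3. The conditional probability of failure

Put $\Lambda_n=\prod_{n<l\le N}(1-\lambda_1(\beta_l))$. The estimates of this subsection are uniform over schedules. They are close in spirit to the study of differential distributions in [2, §4].

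LEMMA 2.4. — *As $\beta_{n+1}\to\infty$, uniformly in $n'>n$,*
$$P_{\beta_{n+1}}\cdots P_{\beta_{n'}}=S_\infty D_{\beta_{n+1}}\cdots D_{\beta_{n'}}S_\infty^{-1}+o(1), \tag{15}$$
$$\operatorname{osc}u_n\le C\Lambda_n,\qquad u_n(m_1)-u_n(f)\sim\Lambda_n. \tag{16}$$

*Proof.* — This is Levinson's argument. Insert (9) in the product. The $D_{\beta_l}$ have norm $1$. By monotonicity of the schedule, $\sum_{l>n}\|S_{\beta_l}^{-1}S_{\beta_{l+1}}-I\|=o(1)$. This gives (15).

For (16), argue in the same way modulo constant functions, where $D_\beta/(1-\lambda_1)$ has norm $1$, and use $\nu_1(u_N)=1$. *End of the proof of lemma 2.4.*

Put $W(\beta)=\lfloor e^{\beta(H_1+H_2)/2}\rfloor$. Then $W\lambda_1$ is exponentially small and $W\lambda_2$ is exponentially large.

LEMMA 2.5. — *As $\beta_n\to\infty$, $b_n^1\sim\lambda_1(\beta_n)e^{-\beta_nU_1}\Lambda_n$. If also $\beta_{n+W}-\beta_n\to0$, where $W=W(\beta_n)\le N-n$, then $b_n=b_n^1(\mathbf e_1+o(1))$.*

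*Proof.* — With $\phi$ as in lemma 2.2, $b_n^1=\lambda_1\sum_xe^{-\beta_nU(x)}\phi(x)u_n(x)$. By reversibility, the row of $S^{-1}$ with index $1$ is a multiple of $e^{-\beta U}\phi$. Evaluation at $m_1$ shows that the factor is asymptotic to $e^{\beta U_1}$. This row annihilates constants and tends to $\nu_1$, so (16) gives the first assertion.

Let $\tilde b_l$ be the part of $b_l$ with indices at least $2$. For $n\le l<n+W$, (14) and the first assertion give
$$|\tilde b_l|\le(1-\lambda_2(\beta_{l+1}))(1+C\mu_l)|\tilde b_{l+1}|+C\mu_lb_n^1.$$
Iterate from $|\tilde b_{n+W}|\le C\Lambda_n$. *End of the proof of lemma 2.5.*

PROPOSITION 2.6. — *Let $B\to\infty$, with $\beta_{n+1}\ge B$ and $\Lambda_n\le3/4$. Then*
$$\sum_{x\ne m_1}e^{-BU(x)}|u_n(x)-u_n(f)|=o\big(e^{-BU_1}\Lambda_n\big). \tag{17}$$

*Proof.* — Put $\|u\|_\beta=\min_c\sum_xe^{\beta(U_1-U(x))}|u(x)-c|$. For large $\beta$ the minimum is at $c=u(f)$, since $f$ carries most of the weight. We have $\|P_\beta u\|_\beta\le\|u\|_\beta$. For $\beta\le\tilde\beta$ we also have
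$$\|u\|_\beta\le\|u\|_{\tilde\beta}+\big(\epsilon(\beta)-\epsilon(\tilde\beta)\big)\operatorname{osc}u,\qquad \epsilon(\beta)=\sum_{U(x)>U_1}e^{\beta(U_1-U(x))}.$$

Let $n'$ be the first time after $n$ such that $n'+W(\beta_{n'})\le N$ and $\beta_{n'+W(\beta_{n'})}\le\beta_{n'}+1/B$. Before $n'$, or up to $N$ if there is no such time, the schedule spends at most $W(\beta+1/B)$ steps in each interval $[\beta,\beta+1/B)$. The sum of $\lambda_1(\beta_l)$ over all these steps is therefore $o(1)$. Since $\Lambda_n\le3/4$, the time $n'$ exists, and $\Lambda_{n'}\sim\Lambda_n$.

At $\beta=\beta_{n'}$, the row vector $z=e^{-\beta U}(u_{n'}-\pi_\beta u_{n'})$ satisfies $z1=0$ and $zS(I-D)=b_{n'}$. Lemma 2.5 gives $z=e^{-\beta U_1}\Lambda_n(\nu_1+o(1))$, whence $\|u_{n'}\|_\beta\sim\Lambda_n$.

The two inequalities above now give $\|u_n\|_B\le(1+o(1))\Lambda_n$. By (16), the term $x=m_1$ alone is asymptotic to $\Lambda_n$. *End of the proof of proposition 2.6.*

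## 3. FIRST ORDER ASYMPTOTICS FAR FROM THE HORIZON

Before magnifying an optimal schedule we must locate it. The following shape is the one found in [2]. There the upper bound is proved for optimal schedules (theorem 4.1) and the lower bound for a nearly optimal one (theorem 4.2). We need both for exact optimizers, so we give a proof.

PROPOSITION 3.1. — *In every regime, $n=o(N)$, $\beta_n=\hat\beta_n+o(1)$, $a_n\to\bar a$, and $b_n=b_n^1(\mathbf e_1+o(1))$.*

*Proof of proposition 3.1.* — For any schedule, let $l(\beta)$ be the number of steps $k$ with $\beta_k\le\beta$. Put
$$J(\beta)=F-\pi_\beta(u_{l(\beta)}).$$
Since $\pi_\beta P_\beta=\pi_\beta$, $J$ is continuous, and $J(\beta)=(p_n-\pi_\beta)(u_n)$ whenever $\beta_n\le\beta\le\beta_{n+1}$. By (16) and (17), as $\beta\to\infty$ with $\Lambda_{l(\beta)}\le3/4$,
$$J'(\beta)=\operatorname{Cov}_{\pi_\beta}(U,u_{l(\beta)})\sim U_1e^{-\beta U_1}\Lambda_{l(\beta)},\qquad |J(\beta)|\le C\Lambda_{l(\beta)}. \tag{18}$$
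We also use the bound $p_{l(\beta)}\ge p_*e^{-\beta U}$ of [2, prop. 3.1]. With (16) it gives, as $\beta\to\infty$,
$$F\ge(p_*-o(1))\,e^{-\beta U_1}\Lambda_{l(\beta)}. \tag{19}$$

LEMMA 3.2. — *For all large $B$, every schedule with $\Lambda_{l(B)}\le1/2$ has $J(B)\ge0$.*

*Proof.* — Define $b<B$ by $e^{-(B-b)U_1}=p_*/2$. Put $n=l(b)$ and $Z=e^{-bU_1}\Lambda_n$. We claim that
$$\min u_n\ge u_n(f)-o(Z). \tag{20}$$

Choose times $n=n_0<\dots<n_{\lceil b\rceil}$ so that the sum of $\lambda_1(\beta_l)$ over each interval lies in $[b^{-2},2b^{-2}]$. Then $\Lambda_{n_i}\sim\Lambda_n$. By (15), the transition matrix over each interval is $h_1+o(1)$. So the chain is in $\{f,m_1\}$ at one of the times $n_i$, except with probability $o(1)^b=o(e^{-bU_1})$.

Let $\beta=\beta_{n_i+1}$. By (16)–(18),
$$u_{n_i}(f)=F-J(\beta)-e^{-\beta U_1}\Lambda_n+o(Z)=F-J(b)-Z+o(Z)=u_n(f)+o(Z).$$
Moreover $u_{n_i}(m_1)\ge u_{n_i}(f)$ and $\operatorname{osc}u_{n_i}\le C\Lambda_n$. Optional stopping for the martingale $u_l(X_l)$ proves (20).

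Now $F=p_n(u_n)\ge u_n(f)+(p_*-o(1))Z$, so $J(b)\ge(p_*-1-o(1))Z$. By (18), $J(B)-J(b)\ge(1-p_*/2-o(1))Z$. *End of the proof of lemma 3.2.*

Let $\hat l(\beta)=(1+\alpha)e^{\beta H}/\gamma_1$ be the inverse function of $\hat\beta$.

LEMMA 3.3. — *Consider optimal schedules, and let $n,B\to\infty$ with $\beta_n\le B\le\beta_{n+1}$ and $\Lambda_n\le1/2$. Put $B^*=\min(B,\hat\beta_n)$. Then $l(B^*-t)\sim\hat l(B^*-t)$ for each fixed $t>0$. If $B-\hat\beta_n\to0$, then $J(B)\sim\alpha e^{-BU_1}\Lambda_n$.*

*Proof.* — Put $\Theta=-1/\ln(1-\lambda_1)$, so that $\Theta'\sim H\Theta$ and $\hat l\sim(1+\alpha)\Theta$. Let $b=B^*/(2+\alpha)$. For $b\le\beta<B$ put
$$s(\beta)=\ln(\Lambda_n/\Lambda_{l(\beta)})=\sum_{l(\beta)<k\le n}1/\Theta(\beta_k).$$
The function $s$ is non-increasing, and
$$n-l(\beta)=\Theta(\beta)s(\beta)+\int_\beta^B\Theta's. \tag{21}$$

As a competitor, replace the first $n$ terms of the schedule by $\max(\beta_{\min},\min(\hat\beta_k,B))$. Its function $s$ equals $s^*+o(1)$ uniformly, where
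$$s^*(\beta)=(H+U_1)(B^*-\beta)^++\sigma,\qquad \sigma=\frac{n-\hat l(B^*)}{\Theta(B^*)}.$$
Put $\psi=s-s^*$, $Z=\alpha e^{-B^*U_1-\sigma}\Lambda_n$, and
$$w(\beta)=\frac{\Theta'(\beta)}{\Theta(B^*)}\,e^{-(H+U_1)(\beta-B^*)^+}.$$
Integrals below are over $[b,B]$ unless indicated, and $\int w$ is bounded.

By (18) and lemma 3.2, $J(B)\ge(1-o(1))Z\int we^{-\psi}$. For the competitor, $|J(b)|\le C\Lambda_ne^{-s^*(b)}=o(Z)$, so its $J(B)$ is $Z(\int w+o(1))$. The two schedules have the same $u_n$. Optimality therefore gives
$$\int w\,(e^{-\psi}-1)\le o(1). \tag{22}$$

Put $\Omega=[\,l(b)+\Theta(b)(s(b)-\sigma)]/\Theta(B^*)$. Since $\psi\le s(b)-\sigma$, (22) bounds $s(b)-\sigma$ from below. Hence $\Omega\ge-o(1)$.

A direct computation gives $\int\Theta's^*=n-\sigma\Theta(b)+o(\Theta(B^*))$. Subtract this from (21) at $\beta=b$. If $B>B^*$, then $\sigma=0$ and $\psi\ge0$ on $(B^*,B)$. In all cases we obtain
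$$\Omega+\int w\,\psi\le o(1). \tag{23}$$

Adding (22) and (23) shows that $\Omega\to0$ and $\int w(e^{-\psi}-1+\psi)\to0$. Hence $\int w|\psi|\to0$ and $\int w|e^{-\psi}-1|\to0$. As $s$ is monotone, $\psi(\beta)\to0$ at $\beta=B^*-t$. For this $\beta$, subtracting two instances of (21) gives
$$l(\beta)=\int_b^\beta\Theta'(x)(H+U_1)(\beta-x)\,dx+o(\Theta(B^*))\sim(1+\alpha)\Theta(\beta).$$

Finally, $J(B)=Z(\int w+o(1))$. If $B-\hat\beta_n\to0$, then $\sigma\to0$ and $\int w\to1$. *End of the proof of lemma 3.3.*

Consider now a regime. By (19), $\Lambda_{l(\hat\beta_n+t)}\to0$ for each fixed real $t$. Since $\lambda_1(\hat\beta_n)=O(1/n)$, it follows that $N/n\to\infty$ and $\Lambda_{2n}\to0$.

Suppose that $\beta_n\le\hat\beta_n-2t$ along a subsequence, with $t>0$. Apply lemma 3.3 with $B=\hat\beta_n-t$ at the time $l(B)\ge n$. It gives $n\le l(B-t)\sim ne^{-2tH}$, which is absurd. So $\beta_n\ge\hat\beta_n-o(1)$ in every regime.

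Next apply the lemma at time $2n$ with $B=\beta_{2n+1}$, so that $B^*=\hat\beta_{2n}+o(1)$. For $0<t<H^{-1}\ln2$ we get $l(B^*-t)>n$ eventually. Thus $\beta_n\le\hat\beta_n+o(1)$. The assertion on $b_n$ now follows from lemma 2.5.

By (16) and (17),
$$J(\beta_n)=(p_{n-1}-\pi_{\beta_n})(u_{n-1})=e^{-\beta_nU_1}\Lambda_n\big(a_n^1+o(|a_n|)\big).$$
So lemma 3.3 gives $a_n^1=\alpha+o(|a_n|)$ in every regime. Let $\tilde a_l$ be the part of $a_l$ with indices at least $2$. By (14), for $n-W(\beta_n)\le l<n$,
$$|\tilde a_{l+1}|\le(1-\lambda_2(\beta_l))(1+C\mu_l)|\tilde a_l|+C\mu_l .$$
Iterating from the trivial bound $Ce^{\beta_n\max U}$ gives $\tilde a_n\to0$. Hence $a_n\to\bar a$. *End of the proof of proposition 3.1.*

## 4. A VARIATIONAL PROBLEM ON THE LINE

This section is independent of the preceding ones. It classifies the possible limits of a magnified schedule from which the trend has been subtracted.

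Let $K(t)=\frac12e^{-|t|}$ and $K_\pm(t)=e^{-|t|}1_{\{\pm t>0\}}$. For a real $\theta$ put
$$\mathcal Ky=(1-\theta)y+\theta K*y.$$

DEFINITION 4.1. — *A* profile *is a bounded right-continuous function $y$ on $\mathbb R$ such that $\mu=y'+1$ is a positive measure.*

- *It is* stationary *if there is a bounded $G\ge0$ with $G'=-\mathcal Ky$ and $G=0$ on the support of $\mu$.*
- *It is* minimal *if $2\int\eta\,\mathcal Ky+\int\eta\,\mathcal K\eta\ge0$ whenever $\eta$ has compact support and $y+\eta$ is a profile.*

Formally, $\int y\,\mathcal Ky$ is the Coulomb energy of the charge $\mu$ in a neutralizing background, with an added pair interaction $-\theta K$. Periodicity is known for several related energies [6], [8], [14], where the charge has a preferred size or density. Here it is free to spread, and the energy must select the atoms as well as their spacing.

### 4.1. The convex case

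PROPOSITION 4.2. — *If $\theta<1$, the only stationary profile is $y=0$.*

*Proof.* — Let $z=K*y$, so that $y=z-z''$ and $\mathcal Ky=z-(1-\theta)z''$. Since $G\mu=0$, we have $(Gy)'=-y\,\mathcal Ky-G$. Therefore
$$\int_s^t\big(z^2+(2-\theta)z'^2+(1-\theta)z''^2+G\big)=\big[(2-\theta)zz'-Gy\big]_s^t .$$
The right side is bounded. So the Lipschitz functions $z^2$ and $G$ are integrable and vanish at infinity. The right side then tends to $0$ as $s\to-\infty$ and $t\to+\infty$, and $z=0$. *End of the proof of proposition 4.2.*

### 4.2. Crystallization

Let $\theta>1$. The *sawtooth* of period $\ell$ is $Y_\ell(t)=\ell/2-(t\bmod\ell)$. Put
$$\mathcal I(\ell)=\frac{\ell^2}{12}-\theta\Big(\frac\ell2\coth\frac\ell2-1\Big)=\frac{\ell^2}{12}-\theta\sum_{k\ge1}\frac{2\ell^2}{\ell^2+4\pi^2k^2}. \tag{24}$$
As a function of $\ell^2$, this is strictly convex, has slope $(1-\theta)/12<0$ at the origin, and tends to infinity. It has a unique minimizer $\ell(\theta)>0$, and the equation $\mathcal I'=0$ is (6). Put $\varepsilon=-\mathcal I(\ell(\theta))>0$.

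THEOREM 4.3. — *If $\theta>1$, every minimal profile is a translate of $Y_{\ell(\theta)}$. For this profile, the primitive of $-\mathcal Ky$ which vanishes at the jumps is positive everywhere else.*

*Proof of theorem 4.3.* — Let $y$ be minimal.

*Step 1: $\mu$ is a sum of separated atoms.* Let $s<t$ belong to its support. Let $\eta'$ be the difference of the normalized restrictions of $\mu$ to small neighbourhoods of $s$ and $t$. Small multiples of $\eta$ of either sign are admissible, so $\int\eta\,\mathcal K\eta\ge0$. Shrinking the neighbourhoods gives $t-s\ge\theta(1-e^{-(t-s)})$. This bounds $t-s$ from below.

*Step 2: reduction to the plane.* Put $x=K_+*y$, $w=x'=y-x$ and $c=\theta-1$. Then $1+w=K_+*\mu>0$. Between atoms $w'=-1-w$, and at atoms $w$ jumps upwards.

Since $K_-*K_+=K$ and $K_-+K_+=2K$, the expression in the definition of minimality is the change of $\int(x^2-cw^2)$. Put
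$$\mathcal A_y(s,t)=\int_s^t(x^2+\varepsilon-cw^2).$$
We have $x^2-cw^2=y^2-\theta w^2-(x^2)'$. For the profile $Y_\ell+\bar y$, with $\bar y$ constant, $1+w=\ell e^{-t}/(1-e^{-\ell})$ on $(0,\ell)$. So its action over one period is $\ell(\bar y^2+\mathcal I(\ell)+\varepsilon)$.

For any profile $Y$, with $X=K_+*Y$, we claim that
$$\mathcal A_y(s,t)\le\mathcal A_Y(s,t)+C\Delta,\qquad \Delta=\sum_{z\in\{s,t\}}\big(|y-Y|+|x-X|\big)(z), \tag{25}$$
where $C$ depends only on $\theta$ and on bounds for $|y|$ and $|Y|$. To see this, replace $y$ on $[s,t)$ by
$$\tilde y(z)=\min\big(\max(Y(z),\,y(s)+s-z),\ y(t)+t-z\big).$$
The result is a profile. On $[s,t)$ it differs from $Y$ by at most $\Delta$, and only within a bounded distance of the endpoints. So $\tilde x=K_+*\tilde y$ satisfies $\int_s^t|\tilde x-X|\le C\Delta$ and $|\tilde x(t)-x(t)|\le C\Delta$. After $t$, the difference $\tilde x-x$ decays exponentially. Minimality gives (25).

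Taking $Y=Y_{\ell(\theta)}$ shows that $\mathcal A_y(s,t)$ is bounded above. In particular $x$ is not monotone on any half-line, since $w^2$ would be integrable there. By step 1, $x$ is piecewise strictly monotone.

Let $t_i$, $i\in\mathbb Z$, be the times of its local maxima. They are not atoms, and $w(t_i)=0$. Put $B_i=x(t_i)$ and $A_i=\min_{[t_i,t_{i+1}]}x$.

*Step 3: the cost of a monotone stretch.* Let $\chi(w)=w-\ln(1+w)$. For $z\ge0$, define $w_\pm(z)\ge0$ by $\chi(\pm w_\pm(z))=z$. Then $w_\pm$ is increasing, and $w_\pm(z)\sim\sqrt{2z}$ at $0$.

The quantity $x+\chi(w)$ is constant between atoms. It increases at atoms inside a rising stretch, and decreases at atoms inside a falling one. Hence $|w|\le w_+(B-x)$ while $x$ rises to a maximum $B$, and $|w|\le w_-(B-x)$ while it falls from $B$.

The function $(x^2+\varepsilon)/|w|-c|w|$ is strictly decreasing in $|w|$. Taking $x$ as the variable, the action of a rise or a fall between levels $A$ and $B$ is therefore at least
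$$\Phi_\pm(A,B)=\int_A^B\Big(\frac{x^2+\varepsilon}{w_\pm(B-x)}-c\,w_\pm(B-x)\Big)dx. \tag{26}$$
Equality holds only if the speed is maximal throughout.

A rise followed by a fall, both at maximal speed, is one period of a translate of $Y_\ell+\bar y$. Here $\ell=w_++w_-$ and $\bar y=A+(w_+-w_-)/2$, with $w_\pm$ evaluated at $B-A$. Thus
$$\Phi:=\Phi_++\Phi_-=\ell\,\Psi,\qquad \Psi(A,B)=\bar y^2+\mathcal I(\ell)+\varepsilon. \tag{27}$$
The function $\Psi$ is continuous and non-negative on $\{A\le B\}$. It vanishes at a single point $(A_*,B_*)$, which corresponds to $Y_{\ell(\theta)}$.

*Step 4: pairing rises with falls.* The integrand in (26) decreases with $B$. So for $A\le A'\le B\le B'$,
$$\Phi_\pm(A,B)+\Phi_\pm(A',B')\ge\Phi_\pm(A',B)+\Phi_\pm(A,B').$$
We combine this with the pairing rule of rainflow counting [16].

Close the sequence $B_i,A_i,\dots,B_j$ into a cycle by adding the minimum $\min(B_i,B_j)$. This changes the sum of the costs (26) by $O(|B_i-B_j|^{1/2})$. Now remove the lowest maximum $B$ and the higher of its two adjacent minima, say $A'$. By the last inequality, the sum decreases by at least $\Phi(A',B)$. Repeating this gives
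$$\mathcal A_y(t_i,t_j)\ge\sum_{k=i}^j\Phi(A_k',B_k)-C|B_i-B_j|^{1/2}, \tag{28}$$
with $\inf x\le A_k'\le B_k$.

The minima adjacent to a surviving maximum can only get lower. Hence $A_k'\le\max(A_{k-1},A_k)<B_k$ for $i<k<j$. Formulas (26)–(28) remain valid if $\varepsilon$ is replaced everywhere by a smaller positive number.

*Step 5: rigidity.* Suppose that $B_k$ stays away from $B_*$ for all $k\ge i$. By compactness, $\Psi(A_k',B_k)\ge\varepsilon'$ for some $\varepsilon'\in(0,\varepsilon)$. Applying (28) with $\varepsilon-\varepsilon'$ gives $\mathcal A_y(t_i,t_j)\ge\varepsilon'(t_j-t_i)-C$, contrary to step 2. The same argument works at $-\infty$. So $B_i,B_j\to B_*$ along some sequences $i\to-\infty$ and $j\to+\infty$.

Apply (25) on $[t_i,t_j]$ to a sawtooth whose period divides $t_j-t_i$ and equals $\ell(\theta)+O(1/(t_j-t_i))$. Translate it so that $X$ is maximal at $t_i$ and $t_j$. Then $\Delta\to0$, and $\mathcal A_Y(t_i,t_j)\to0$ because $\mathcal I'(\ell(\theta))=0$. Thus
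$$\limsup\mathcal A_y(t_i,t_j)\le0.$$

If some $B_k\ne B_*$, its term in (28) would stay above a positive constant. So $B_k=B_*$ for all $k$. Then $\mathcal A_y(t_k,t_{k+1})\ge\Phi(A_k,B_*)\ge0$, and both inequalities must be equalities. Hence $A_k=A_*$, all speeds are maximal, and $y$ is a translate of $Y_{\ell(\theta)}$.

*Step 6: positivity.* Let $\ell=\ell(\theta)$, and place two consecutive jumps at $\pm\ell/2$. Between them $y=-t$ and $K*y=-t+\ell\sinh t/(2\sinh(\ell/2))$. The primitive is
$$G(t)=\theta\ell\,\frac{\cosh(\ell/2)-\cosh t}{2\sinh(\ell/2)}-\frac{\ell^2}8+\frac{t^2}2 .$$
It is concave as a function of $t^2$, and
$$G(0)=\frac{\theta\ell}2\tanh\frac\ell4-\frac{\ell^2}8=2\big(\mathcal I(\ell/2)-\mathcal I(\ell)\big)>0.$$
*End of the proof of theorem 4.3.*

## 5. DESCENT THROUGH THE TIME SCALES

We examine an optimal schedule at the scales $\tau_2\gg\tau_3\gg\cdots$ in turn. It looks linear at each scale until the stiffness becomes negative.

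### 5.1. The equations at one scale

Fix a regime, and put $v=1/(Hn)$, $\omega=b_n^1>0$ and $W=W(\beta_n)$. In this section $l$ ranges over times $n+o(n)$. By proposition 3.1 and lemma 2.5,
$$\beta_l-\beta_n\to0,\qquad \lambda_k(\beta_l)\sim1/\tau_k,\qquad a_l\to\bar a,\qquad b_l/\omega\to\mathbf e_1 .$$

At a drop $l$ we may raise $\beta$ on a block ending at $l$, or lower it on a block starting at $l+1$. Hence, for $l'<l<l''$,
$$\sum_{l'<i\le l}g_i\ \ge\ 0\ \ge\sum_{l<i\le l''}g_i. \tag{29}$$

Equations (14) become
$$a_{l+1}^k=(1-\lambda_k(\beta_l))a_l^k+(\xi_k+o(1))\mu_l,\qquad b_l^k=(1-\lambda_k(\beta_{l+1}))b_{l+1}^k+\omega(\zeta_k+o(1))\mu_l, \tag{30}$$
with $Q$ in place of $1-\lambda_k$ when $k=r+1$.

Put $\mathsf M_k(l)=\sum_{|i-l|\le W}e^{-|i-l|/(2\tau_k)}\mu_i$. We have $W=o(n)$, and $W/\tau_2$ grows like a power of $n$. Iterating (30) over $W$ steps therefore gives, for $2\le k\le r$,
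$$\begin{aligned}a_l^k&=\xi_k\sum_{l-W\le i<l}e^{-(l-i)/\tau_k}\mu_i+o(\mathsf M_k(l)+v),\\ b_l^k/\omega&=\zeta_k\sum_{l\le i<l+W}e^{-(i-l)/\tau_k}\mu_i+o(\mathsf M_k(l)+v).\end{aligned} \tag{31}$$
Likewise $|a_l^{r+1}|+|b_l^{r+1}|/\omega\le C\mathsf M_{r+1}(l)+o(v)$.

DEFINITION 5.1. — *Property $\mathscr P_k$ holds if, in every regime,*
$$\lambda_k(\beta_n)\,a_n^k=(\xi_k+o(1))v\quad\text{and}\quad\lambda_k(\beta_n)\,b_n^k=\omega(\zeta_k+o(1))v.$$

Properties $\mathscr P_0$ and $\mathscr P_1$ hold by lemma 2.2, because $\lambda_1(\beta_n)\sim(H+U_1)v$.

*Stage $k$*, for $2\le k\le r+1$, is the assumption that $\kappa:=\kappa_{k-1}>0$ and that $\mathscr P_i$ holds for all $i<k$. We then write $\tau=\tau_k$ and $\delta=v\tau$. At stage $k$, (30) gives for $i<k$
$$a_{l+1}^i-a_l^i=\xi_i(\mu_l-v)+o(\mu_l+v),\qquad \frac{b_{l+1}^i-b_l^i}\omega=-\zeta_i(\mu_l-v)+o(\mu_l+v). \tag{32}$$

Write (13) as $g_l=\omega\kappa\,(y_l+R_l)$, where $y_l$ collects the terms with both indices less than $k$. Apply the product rule to $y_l$, using (11), (32) and $M'\to0$. Since $H\xi_1+2\sum_{2\le i<k}\xi_i\zeta_i=\kappa$, we find
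$$y_{l+1}-y_l=\mu_l-v+o(\mu_l+v). \tag{33}$$
By (11), the remainder satisfies
$$\kappa R_l=\sum_{i\ge k}\Big((\zeta_i+o(1))\,a_l^i-\frac{b_l^i}{\omega}\,(\xi_i+o(1))\Big),\qquad |R_l|\le C\mathsf M_k(l)+o(v). \tag{34}$$

LEMMA 5.2. — *At stage $k$, in every regime, $\mathsf M_k(n)$ and $y_n$ are $O(\delta)$, and the plateau containing $n$ has length $O(\tau)$.*

*Proof.* — Suppose first that $n$ is a drop. Let $L=A\tau$, with a constant $A\ge4$, and put $\Sigma=\sum_{|i|\le2W}e^{-|i|/L}\mu_{n+i}$. By (29) and Abel summation,
$$\sum_{p=1}^We^{-p/L}(g_{n+p}-g_{n+1-p})\le0.$$
Divide by $\omega\kappa$. By (33), $y_{n+p}-y_{n+1-p}\ge\sum_{|i|<p}(\mu_{n+i}/2-2v)$. So the terms in $y$ contribute at least $L\Sigma/4-CvL^2$. By (34), the terms in $R$ contribute at most $C\tau\Sigma+o(vL)$ in absolute value, with $C$ independent of $A$. Taking $A$ large gives $\mathsf M_k(n)\le\Sigma=O(\delta)$.

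In general, let $(n^-,n^+]$ be the plateau containing $n$. Proposition 3.1 gives $n^\pm=n+o(n)$. Hence $\mathsf M_k(n)\le\mathsf M_k(n^-)+\mathsf M_k(n^+)=O(\delta)$.

By (29), $g_{n^-+1}\le0\le g_{n^+}$. With (33) this gives
$$(1+o(1))\,v\,(n^+-n^--1)\le|R_{n^-+1}|+|R_{n^+}|=O(\delta). \tag{35}$$
Finally, $y$ decreases along the plateau, so $-R_{n^+}\le y_n\le-R_{n^-+1}$. *End of the proof of lemma 5.2.*

### 5.2. The magnified schedule

Assume stage $k$ with $k\le r$. Put $\theta=1-\kappa_k/\kappa=-2\xi_k\zeta_k/\kappa$, and use the time variable $t=(l-n)/\tau$.

LEMMA 5.3. — *Every regime has a subsequence along which $y_l/\delta$ converges to a profile $y$ at its continuity points, and the measures with masses $\mu_l/\delta$ at $(l-n)/\tau$ converge vaguely to $\mu=y'+1$. This profile is stationary and minimal. The function $G$ of definition 4.1 vanishes at every limit of rescaled drops.*

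*Proof.* — The bounds of lemma 5.2 are uniform for $|l-n|\le2W$. The convergence follows from them, (33) and Helly's theorem.

By (31), at continuity points of $y$,
$$a_l^k/\delta\to\xi_kK_+*\mu,\qquad b_l^k/(\omega\delta)\to\zeta_kK_-*\mu.$$
For $i>k$, the sum of $\mathsf M_i(l)$ over $O(\tau)$ steps is $O(\tau_i\delta)=o(\tau\delta)$. Also $(K_+-K_-)*\mu=2(y-K*y)$. So (34) shows that
$$g_l/(\omega\kappa\delta)\longrightarrow\mathcal Ky\qquad\text{boundedly and in }L^1_{\rm loc}.$$

By (29), there is a sequence $G_l\ge0$ which vanishes at all drops and satisfies $G_l-G_{l-1}=-g_l/(\omega\kappa\delta\tau)$. It is bounded, since plateaus have length $O(\tau)$. It converges locally uniformly to a primitive $G$ of $-\mathcal Ky$. This proves stationarity and the last assertion.

To prove minimality, let $y+\eta$ be a profile, with measure $\tilde\mu$. Suppose that $\eta$ is supported in $(-T,T)$, where $\pm T$ are continuity points of $y$. Put $n_\pm=n+\lfloor\pm T\tau\rfloor$. For $n_-<l<n_+$ let
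$$\tilde\beta_l=\min\Big(\beta_{n_+},\ \beta_{n_-}+\delta\,\tilde\mu\big((-T,(l-n)/\tau]\big)\Big),$$
and let $\tilde\beta_l=\beta_l$ elsewhere. This is a schedule, and $(\tilde\beta-\beta)/\delta\to\eta$ boundedly and almost everywhere.

Consider the schedule $\beta^s=\beta+s(\tilde\beta-\beta)$ for $0\le s\le1$. It leaves $a_l$ unchanged for $l\le n_-$, and $b_l$ unchanged for $l\ge n_+$. Its total increment on $[n_-,n_+]$ is $O(\delta)=o(1)$, and $\tau\lambda_1\to0$. By (14), it still has $a_l\to\bar a$ and $b_l/\omega\to\mathbf e_1$ on this interval. Hence (30), (31) and (34) hold for it there.

For $i<k$ we have $\lambda_i\tau\to0$ and $\lambda_i\delta=o(v)$. So (30) carries the relations of $\mathscr P_i$ from the endpoints to the whole interval, and (32) holds for $\beta^s$ too.

Sum (32) for both schedules, starting from $n_-$ for $a$ and from $n_+$ for $b$. Up to $o(\delta)$, the changes in $a_l^i$ and $b_l^i/\omega$ are $\xi_i(\beta_l^s-\beta_l)$ and $-\zeta_i(\beta_l^s-\beta_l)$. As in (33), $y_l$ changes by $\beta_l^s-\beta_l+o(\delta)$.

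The rescaled gradient at $\beta^s$ therefore tends to $\mathcal K(y+s\eta)$, boundedly and in $L^1(-T,T)$. Integrating in $s$ gives
$$0\le F(\tilde\beta)-F(\beta)=\omega\kappa\delta^2\tau\Big(\int\eta\,\mathcal Ky+\frac12\int\eta\,\mathcal K\eta+o(1)\Big).$$
*End of the proof of lemma 5.3.*

*Proof of theorem 1.4.* — Stage $2$ holds. Assume stage $k\le r$ and $\kappa_k>0$. Then $\theta<1$, so by proposition 4.2 every limit in lemma 5.3 is $y=0$. Hence $a_n^k/\delta\to\xi_k$ and $b_n^k/(\omega\delta)\to\zeta_k$. This is $\mathscr P_k$, so stage $k+1$ holds.

In case (a) we reach stage $r+1$, where $\tau$ is a constant. Lemma 5.2 gives the result.

In case (b) we reach stage $j$, where $\theta>1$. By theorem 4.3, every limit measure is a translate of the measure with mass $\ell(\theta)$ at each point of $\ell(\theta)\mathbb Z$. Moreover $G$ is positive away from these atoms, so rescaled drops accumulate only at them.

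Choose $t_n$ from a translate nearest to the rescaled measure, in a metric for vague convergence. The two assertions then hold with any small fixed $\varepsilon$ in place of $\varepsilon_n$, since every subsequence has a further subsequence along which they do. A diagonal choice gives $\varepsilon_n\to0$. *End of the proof of theorem 1.4.*

### 5.3. Single steps

*Proof of theorem 1.5.* — By lemma 2.2, $\zeta_{r+1}=0$.

(a) At stage $r+1$, equations (30) and (34) and lemma 5.2 give $R_l=o(v)$. By (35), all plateaus near $n$ have length $1$. Then (29) gives $g_n=g_{n+1}=0$, so $y_{n+1}-y_n=o(v)$. By (33), $\mu_n\sim v$.

(b) Suppose that, in some regime, $n<n'$ are two drops with $L=n'-n=o(\tau_j)$. We may add a small number $s$ of either sign to $\beta_l$ for $n<l\le n'$. Let a dot denote the derivative at $s=0$. Optimality gives
$$\ddot F=\sum_{n<l\le n'}\dot g_l\ge0.$$

We differentiate the recursions in the proof of lemma 2.3. At the ends, $\dot a_{n+1}=\xi+o(1)$ and $\dot b_{n'}=-\omega(\zeta+o(1))$. Inside the block, both arguments of each propagator move together. Its derivative is then $O(\mu_l)$, because $\mathsf A'$ and $\mathsf B'$ are bounded. Thus
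$$\dot a_{l+1}=(I+O(\mu_l))D_{\beta_l}\dot a_l+O\Big(\mu_l+\sum_{i\ge1}\lambda_i|a_l^i|\Big).$$

The last term sums to $o(1)$ over the block. For $i=1$ this follows from $L\lambda_1\to0$. For $i\ge2$ it follows from $\lambda_i|a_l^i|\le|a_l^i|-|a_{l+1}^i|+C\mu_l$, a consequence of (30). The same argument applies to $b$. We obtain
$$\dot a_l=D_{\beta_{l-1}}\cdots D_{\beta_{n+1}}\xi+o(1),\qquad \dot b_l=-\omega\,\zeta D_{\beta_{n'}}\cdots D_{\beta_{l+1}}+o(\omega).$$

Insert these in the derivative of (13), use (11) and $\zeta_{r+1}=0$, and average over $l$:
$$\frac{\ddot F}{\omega L}=\kappa_1+\sum_{i=2}^r(\kappa_i-\kappa_{i-1})\,\vartheta_i+o(1),\qquad \vartheta_i=\frac{1-e^{-L/\tau_i}}{L/\tau_i}. \tag{36}$$
Here $1\ge\vartheta_2\ge\dots\ge\vartheta_r\ge0$ and $\vartheta_j\to1$. Up to $o(1)$, the right side is a convex combination of $\kappa_j,\dots,\kappa_r$. It is therefore eventually negative, a contradiction.

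So each lattice point in theorem 1.4 (b) carries exactly one drop, which gives the length of the plateaus. Summing $1/(\ell\tau_j(l))$ over $l\le n$ gives their number. *End of the proof of theorem 1.5.*

## CONCLUSION

Far from the horizon, the deepest trap fixes the trend of an optimal schedule, and a secondary well can break this trend into a staircase. Cooling by stages can therefore be exactly optimal. The stages do not restore equilibrium: by proposition 3.1, the density of the law at $m_1$ is still $1+\alpha+o(1)$ at the end of each of them.

These results concern the form of the exact optimizer, and we do not claim that it gains much over a smooth schedule. They do not cover ties between energies or depths, the case where the first non-positive stiffness is zero, or the final part of the schedule.

## REFERENCES

[1] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, Metastability and Low Lying Spectra in Reversible Markov Chains, *Commun. Math. Phys.*, Vol. **228**, 2002, pp. 219-255.

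[2] O. Catoni, Applications of Sharp Large Deviations Estimates to Optimal Cooling Schedules, *Ann. Inst. Henri Poincaré, Prob. Stat.*, Vol. **27**, 1991, pp. 463-518.

[3] O. Catoni, Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules, *Ann. Prob.*, Vol. **20**, 1992, pp. 1109-1146.

[4] O. Catoni, Simulated Annealing Algorithms and Markov Chains with Rare Transitions, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., Vol. **1709**, 1999, pp. 69-119.

[5] C. Cot and O. Catoni, Piecewise Constant Triangular Cooling Schedules for Generalized Simulated Annealing Algorithms, *Ann. Appl. Prob.*, Vol. **8**, 1998, pp. 375-396.

[6] L. De Luca, G. Pini, M. Ponsiglione and F. Santilli, *Periodic Ground States for a One-Parameter Family of Nonlocal Energies on the Real Line*, arXiv:2607.29663.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

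[8] R. L. Frank and E. H. Lieb, *Periodic Energy Minimizers for a One-Dimensional Liquid Drop Model*, arXiv:1808.06172.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[10] B. Hajek, Cooling Schedules for Optimal Annealing, *Math. Oper. Res.*, Vol. **13**, 1988, pp. 311-329.

[11] B. Hajek and G. Sasaki, Simulated Annealing: to Cool or Not, *Systems Control Lett.*, Vol. **12**, 1989, pp. 443-447.

[12] K. H. Hoffmann and P. Salamon, The Optimal Simulated Annealing Schedule for a Simple Model, *J. Phys. A*, Vol. **23**, 1990, pp. 3511-3523.

[13] S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi, Optimization by Simulated Annealing, *Science*, Vol. **220**, 1983, pp. 671-680.

[14] S. Müller, Singular Perturbations as a Selection Criterion for Periodic Minimizing Sequences, *Calc. Var.*, Vol. **1**, 1993, pp. 169-204.

[15] P. Reimann, R. Bartussek, R. Häussler and P. Hänggi, Brownian Motors Driven by Temperature Oscillations, *Phys. Lett. A*, Vol. **215**, 1996, pp. 26-31.

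[16] I. Rychlik, A New Definition of the Rainflow Cycle Counting Method, *Int. J. Fatigue*, Vol. **9**, 1987, pp. 119-121.

[17] P. N. Strenski and S. Kirkpatrick, Analysis of Finite Length Annealing Schedules, *Algorithmica*, Vol. **6**, 1991, pp. 346-366.

[18] A. Trouvé, Rough Large Deviation Estimates for the Optimal Convergence Speed Exponent of Generalized Simulated Annealing Algorithms, *Ann. Inst. Henri Poincaré, Prob. Stat.*, Vol. **32**, 1996, pp. 299-348.

[19] A. J. Wilkie, Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, *J. Amer. Math. Soc.*, Vol. **9**, 1996, pp. 1051-1094.
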